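\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\src}{\boldsymbol{\omega}}
\newcommand{\cc}{\boldsymbol{\omega}_c}
\newcommand{\X}{\boldsymbol{X}^\star}

\title{A Short Proof of the Source Detection Thresholds\\
in the Independent Cascade Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rumor starts at one node of a tree and spreads according to the Independent
Cascade Model. An observer who sees only the nodes active at step $t$ has to find
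its source. Berenbrink, Hahn-Klimroth, Kaaser, Krieg and Rau showed that, on
regular trees and Poisson Galton-Watson trees, this task is governed by the mean
number $\mu$ of nodes that an active node informs. Detection is impossible for
$\mu\le1$, succeeds with constant probability for $\mu>1$, and succeeds with high
probability as $\mu\to\infty$.

We derive all three regimes, for both kinds of tree, from one application of
convexity. The proof needs no fixed-point analysis, extinction criterion or
concentration inequality, and it gives explicit bounds at every time $t$.
\end{abstract}

\section{Introduction}

Source detection asks us to run a spreading process backwards: we see where a
rumor or an infection is now, and we want to know where it began. In the
\emph{Independent Cascade Model} \cite{KKT}, a node is active for a single step,
during which it informs each uninformed neighbor with probability $p$. A snapshot
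of the active nodes therefore shows only the front of the process.

Berenbrink et al.\ \cite{BHKKR} proposed to answer with the \emph{closest
candidate}, the nearest node that is equidistant from all active nodes. Their main
theorems determine when this works on $d$-regular trees and on
$\Po(\lambda)$-Galton-Watson trees, in terms of $\mu=(d-1)p$ and $\mu=\lambda p$
respectively. This paper gives a short proof of both theorems.

The idea takes one line. Let $s_n$ be the probability that the rumor travels $n$
further steps from an active node. Single out one branch below that node, and let
$z_n$ be the probability that none of the other branches carries the rumor for
$n+1$ steps. The inequality of arithmetic and geometric means gives the first
inequality in
\[
  \mu\, s_n\sqrt{z_n}\;\le\; s_{n+1}\;\le\; s_n ,
\]
and the second is trivial. The unknown $s_n$ cancels, leaving $z_n\le\mu^{-2}$.
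So a surviving lineage forks at each step with probability at least $1-1/\mu$, and
the closest candidate is the first fork. Weak detection, the exponential tail of
the error and strong detection all follow. The companion upper bound on $s_{n+1}$
settles the case $\mu\le1$.

\paragraph{Related Work.}
The closest work is \cite{BHKKR}, and we know of no later simplification of its
proof. From it we take the reduction to a branching process, the use of Poisson
thinning, and the observation that an error forces a chain of nodes with one
surviving branch each. That proof goes on to characterize extinction by a fixed
point of the generating function, and then argues separately for each regime. Weak
detection comes from the event that every branch at the source survives, which
needs bounded $d$ in the regular case and is estimated with a Bessel function in
the Poisson case. Strong detection uses two Chernoff bounds, and the Poisson case
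with $\mu\le1$ uses a truncation of the degrees. Proposition~\ref{prop:main}
replaces all of these steps.

Shah and Zaman \cite{SZ1,SZ2} analyzed source detection in the SI model. For the
SIR model on regular trees, Zhu and Ying \cite{ZY} showed that the node minimizing
the largest distance to the infected nodes is likely to be within constant
distance of the source. In our setting that node is the closest candidate.

In a branching process the first fork is called the most recent common ancestor.
Its limit laws go back to Zubkov \cite{Zub}, and following the surviving lineages
is the standard way to study it. Explicit bounds on survival probabilities, by
comparison with fractional linear generating functions, are given by Agresti
\cite{Agr} and B\"urger \cite{Bur}. Passing to reciprocals, as we do for
$\mu\le1$, is the usual device for critical processes \cite[Chapter~I]{AN}. Our
convexity estimate is the Hermite-Hadamard inequality and its discrete analogue.
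In the Poisson case it says that the logarithmic mean lies between the geometric
and arithmetic means \cite{Car}. We claim no novelty for these tools. The
contribution is the observation that this estimate, with the cancellation above,
is enough for the theorems of \cite{BHKKR}.

\section{Model and Results}

Let $G=(V,E)$ be a tree and let $p\in(0,1)$. At step $0$ only the source $\src$ is
active. A node that is active at some step activates each neighbor that has never
been active, independently with probability $p$, for the next step. It then stays
inactive forever. Fix $t\ge1$ and let $\X$ be the set of nodes active at step $t$.

Suppose that $\X\ne\emptyset$. A \emph{candidate} is a node equidistant from all
nodes of $\X$, and the \emph{closest candidate} $\cc$ is the one for which this
distance is least. The heuristic of \cite{BHKKR} outputs $\cc$ if $|\X|\ge2$ and
gives up otherwise. It \emph{succeeds} if it outputs $\src$. Statements about
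$\dist(\cc,\src)$ refer to the event $\X\neq\emptyset$, on which $\cc$ is defined.

An infinite tree has no uniformly random node, so we say how the source is hidden.
In the regular tree it is an arbitrary node. In the Galton-Watson tree it is the
root, with $\Po(\lambda)$ neighbors as in the analysis of \cite{BHKKR}, and
probabilities are taken over both the tree and the cascade. An \emph{estimator} is
a measurable, possibly randomized rule that picks a node from the unrooted pair
$(G,\X)$ and is invariant under renaming the nodes. It may know $t$ and all
parameters. On an infinite tree, an estimator has probability zero of finding the
source from an empty snapshot. This is taken as evident in \cite{BHKKR}, and we
verify it in Appendix~\ref{app}. Hence
\begin{equation}\label{eq:blind}
  \text{no estimator outputs $\src$ with probability greater than }
  \Pr(\X\ne\emptyset).
\end{equation}

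For $\mu>1$ put
\[
  \alpha(\mu)=(1-\mu^{-1})(1-\mu^{-2})>0 .
\]

\begin{theorem}[$d$-regular trees]\label{thm:reg}
Let $G$ be the infinite $d$-regular tree, $\mu=(d-1)p$ and $t\ge1$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $\mu\le1$, every estimator finds $\src$ with probability at most $9/t$
  when $d\ge3$, and at most $2p^t$ when $d=2$. So weak detection is impossible.
\item If $\mu>1$, the heuristic succeeds with probability at least $\alpha(\mu)$
  (weak detection), and for all integers $k\ge0$,
  \[ \Pr\bigl(\dist(\cc,\src)>k \mid \X\ne\emptyset\bigr)\le\mu^{-k}. \]
\item If $\mu\to\infty$, the heuristic succeeds with probability at least
  $1-2/\mu=1-o(1)$ (strong detection).
\end{enumerate}
\end{theorem}

\begin{theorem}[Galton-Watson trees]\label{thm:gw}
Let $\lambda>1$, and let $G$ be a $\Po(\lambda)$-Galton-Watson tree conditioned on
being infinite, an event of probability $\theta=\theta(\lambda)>0$. Let
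$\mu=\lambda p$ and $t\ge1$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $\mu\le1$, every estimator finds $\src$ with probability at most
  $9/(\theta t)$. So weak detection is impossible.
\item If $\mu>1$, the heuristic succeeds with probability at least $\alpha(\mu)$
  (weak detection), and for all integers $k\ge0$,
  \[ \Pr\bigl(\dist(\cc,\src)>k \mid \X\ne\emptyset\bigr)
     \le\mu^{-k}/\alpha(\mu). \]
\item If $\mu\to\infty$, the heuristic succeeds with probability at least
  $1-2/\mu=1-o(1)$ (strong detection).
\end{enumerate}
\end{theorem}

These are Theorems 2.2 and 2.3 of \cite{BHKKR}, with explicit bounds in place of
the asymptotic terms. The bounds in (ii) and (iii) depend on the model only
through $\mu$. In particular, they also cover $d\to\infty$ with $p$ of order
$1/d$.

\section{Proofs}

If $d=2$, then $\mu=p<1$ and $\Pr(\X\ne\emptyset)\le2p^t$, so \eqref{eq:blind}
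completes the proof. From now on $d\ge3$. We treat the regular tree and the
\emph{unconditioned} Galton-Watson tree together, and add the conditioning in
Section~\ref{sec:gw}.

Root $G$ at $\src$ and, as in \cite{KKT}, declare each edge \emph{open}
independently with probability $p$. Then $\X$ consists of the nodes at depth $t$
that are joined to $\src$ by an open path. Call a node \emph{live} if it lies on
the path from $\src$ to a node of $\X$.

\begin{fact}\label{fact:walk}
Let $\X\ne\emptyset$. Start at $\src$, and as long as the current node has exactly
one live child, move to that child. This walk ends at $\cc$.
\end{fact}

\begin{proof}
Say the walk ends at a node $a$ of depth $t-r$. Every node of $\X$ is a descendant
of $a$ at distance $r$, so $a$ is a candidate. If $r=0$ we are done. Otherwise $a$
has at least two live children, so it is the midpoint of a path of length $2r$
between two nodes of $\X$. Any node other than $a$ is at distance more than $r$
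from one of these two.
\end{proof}

In particular, the heuristic succeeds exactly when $\src$ has at least two live
children.

A \emph{standard tree} is a rooted tree in which every node has $d-1$ children
(regular case) or an independent $\Po(\lambda)$ number of children (Poisson case),
with edges opened as above. The subtrees at the children of $\src$ are independent
standard trees, and so are the subtrees at the children of the root of a standard
tree. A tree \emph{reaches level $n$} if an open path of length $n$ starts at its
root. Let $s_n$ be the probability that a standard tree does so. Clearly $s_0=1$
and $0<s_{n+1}\le s_n$.

In a standard tree, let $N_n$ count the children of the root whose edge is open
and whose own subtree reaches level $n$. Then $s_{n+1}=\Pr(N_n\ge1)$. Each child
is counted independently with probability $ps_n$, so $N_n$ has mean $m_n=\mu s_n$
and law $\Bin(d-1,ps_n)$ or $\Po(m_n)$. Put $z_n=(1-ps_n)^{d-2}$ or
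$z_n=e^{-m_n}$, respectively. In both cases
\begin{equation}\label{eq:01}
  \Pr(N_n=0)\le z_n,\qquad \Pr(N_n=1)=m_nz_n .
\end{equation}

\begin{proposition}\label{prop:main}
For every $n\ge0$,
\begin{equation}\label{eq:key}
  m_n\sqrt{z_n}\;\le\;s_{n+1}\;\le\;m_n\,\frac{1+z_n}{2}.
\end{equation}
Consequently,
\begin{equation}\label{eq:fork}
  \Pr(N_n=0)\le\mu^{-2},\qquad \Pr(N_n=1\mid N_n\ge1)\le\mu^{-1}.
\end{equation}
\end{proposition}

\begin{proof}
Write $y=1-ps_n$. In the two cases, the ratio $s_{n+1}/m_n$ equals
\[
  \frac{1-y^{d-1}}{(d-1)(1-y)}=\frac1{d-1}\sum_{i=0}^{d-2}y^i
  \qquad\text{and}\qquad
  \frac{1-e^{-m_n}}{m_n}=\int_0^1e^{-m_nu}\,du .
\]
Both are $\E[z_n^U]$, where $U$ is uniform on $\{0,\frac1{d-2},\dots,1\}$ or on
$[0,1]$. Since $\E[U]=\frac12$ and $u\mapsto z_n^u$ is convex,
\[
  \sqrt{z_n}\le\E[z_n^U]\le\E[1-U+Uz_n]=\frac{1+z_n}2 .
\]
This is \eqref{eq:key}. Now $\mu s_n\sqrt{z_n}\le s_{n+1}\le s_n$ gives
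$\sqrt{z_n}\le1/\mu$. By \eqref{eq:01} and \eqref{eq:key}, the two probabilities
in \eqref{eq:fork} are at most $z_n$ and $m_nz_n/s_{n+1}\le\sqrt{z_n}$,
respectively.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reg}}\label{sec:reg}

The bounds on the cascade in this subsection also hold for the unconditioned
Galton-Watson tree. Let $M$ be the number of live children of $\src$. Its law is
$\Bin(d,ps_{t-1})$ or $\Po(m_{t-1})$. So $M$ stochastically dominates $N_{t-1}$,
and $\E[M]\le\frac32m_{t-1}$. Moreover, $\X\neq\emptyset$ if and only if $M\ge1$.

\paragraph{Proof of (i).}
Let $\mu\le1$, so that $0<m_n\le s_n\le1$. Using $d-2\ge(d-1)/2$ in the regular
case, we have $z_n\le e^{-m_n/2}\le1-m_n/3$. By \eqref{eq:key},
\[
  m_{n+1}\le s_{n+1}\le m_n\Bigl(1-\frac{m_n}6\Bigr),
  \qquad\text{so}\qquad
  \frac1{m_{n+1}}\ge\frac1{m_n}+\frac16 .
\]
As $1/m_0\ge1$, we get $m_{t-1}\le6/t$, and hence
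$\Pr(\X\ne\emptyset)\le\E[M]\le9/t$. On the regular tree, \eqref{eq:blind} now
gives the claim. \qed

\paragraph{Proof of (ii) and (iii).}
Let $\mu>1$. By Fact~\ref{fact:walk} and \eqref{eq:fork}, the heuristic succeeds
with probability
\[
  \Pr(M\ge2)\ge\Pr(N_{t-1}\ge1)\,\Pr(N_{t-1}\ge2\mid N_{t-1}\ge1)
  \ge\alpha(\mu)\ge1-2/\mu .
\]
For the tail, run the walk of Fact~\ref{fact:walk}, with $n$ in place of $t$, on a
standard tree conditioned to reach level $n$. Let $c_{k,n}$ be the probability
that it makes at least $k$ moves. Thus $c_{0,n}=1$, and $c_{k,0}=0$ for $k\ge1$.
Distinct branches at the root are independent. So, given that a particular child
is the only one counted by $N_n$, its subtree is a standard tree conditioned to
reach level $n$. Therefore
\[
  c_{k+1,n+1}=\Pr(N_n=1\mid N_n\ge1)\,c_{k,n}\le c_{k,n}/\mu ,
\]
and $c_{k,n}\le\mu^{-k}$ for all $k$ and $n$. The same decomposition at $\src$
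gives
\[
  \Pr\bigl(\dist(\cc,\src)>k\mid\X\ne\emptyset\bigr)
  =\Pr(M=1\mid M\ge1)\,c_{k,t-1}\le\mu^{-k},
\]
as required. \qed

\subsection{Proof of Theorem~\ref{thm:gw}}\label{sec:gw}

Let $\Pr$ still denote the unconditioned law, and let $I$ be the event that $G$ is
infinite. It remains to condition the bounds of Section~\ref{sec:reg} on $I$. If
$\mu\le1$, then $\Pr(\X\ne\emptyset\mid I)\le9/(\theta t)$, and (i) follows from
\eqref{eq:blind}.

Let $\mu>1$, and let $S_t$ be the event that the heuristic succeeds at time $t$.
This means that two open paths of length $t$ leave $\src$ through different
children. The events $S_t$ decrease in $t$ and each has probability at least
$\alpha(\mu)$, so their intersection does too. That intersection is contained in
$I$. Hence, for every $t$,
\[
  \Pr(S_t\mid I)\ge\Pr(S_t\cap I)\ge\alpha(\mu)\ge1-2/\mu .
\]
Since $S_t$ implies $\X\ne\emptyset$, we also get
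\[
  \Pr\bigl(\dist(\cc,\src)>k\mid\X\ne\emptyset,\,I\bigr)
  \le\frac{\Pr\bigl(\X\ne\emptyset,\ \dist(\cc,\src)>k\bigr)}{\Pr(S_t\cap I)}
  \le\frac{\mu^{-k}}{\alpha(\mu)} .
\]
This proves (ii) and (iii). \qed

\section{Conclusion}

The two sides of \eqref{eq:key} account for the two sides of the phase transition.
The upper bound makes the rumor die out when $\mu\le1$, and the lower bound makes
it fork near the source when $\mu>1$. For the second conclusion we need to know
nothing about the survival probabilities beyond the fact that they are positive
and non-increasing. This is why one argument serves for all observation times and
all degrees.

\appendix
\section{Appendix: The Empty Snapshot}\label{app}

We verify \eqref{eq:blind}. Let $\varphi(G,v)$ be the probability that the
estimator outputs $v$ on input $(G,\emptyset)$, so that
$\sum_v\varphi(G,v)\le1$. We must show that $\varphi(G,\src)=0$ almost surely when
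$G$ is infinite.

On the regular tree, invariance makes $\varphi(G,v)$ the same for all of the
infinitely many nodes $v$, so it is zero. (One may instead allow estimators that
use the names of nodes, and draw $\src$ uniformly from a finite set $W$. The empty
snapshot then contributes at most $1/|W|$ to the success probability, which
vanishes as $W$ grows.)

The unconditioned $\Po(\lambda)$-Galton-Watson tree satisfies the mass-transport
principle \cite[Section~2]{AL}, because it is the local limit of the random graph
$\mathbb{G}(n,\lambda/n)$ seen from a uniformly random node. The principle says
that, for every measurable isomorphism-invariant $f\ge0$,
\[
  \E\sum_{v\in V}f(G,\src,v)=\E\sum_{v\in V}f(G,v,\src).
\]
Taking $f(G,u,v)=\varphi(G,v)$ gives $1\ge\E\bigl[\,|V|\,\varphi(G,\src)\bigr]$.
So $\varphi(G,\src)=0$ almost surely on the event $|V|=\infty$. \qed

\end{document}
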